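# Admissibility is Tower-complete for K4 of width three and undecidable for an intermediate logic of width two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the admissibility problem for $\mathsf{K4BW}_3$, the coNP-complete modal logic of transitive frames of width at most three, is Tower-complete. It is thus decidable but not elementary. The lower bound needs no universal modality, nominals or parameters. The decision procedure covers $\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{GL}$ and $\mathsf{Grz}$ of widths two and three, with parameters, and the corresponding intermediate logics without parameters. It is elementary at width two. At width three, admissibility with parameters is Tower-complete for all four modal logics. Decidability does not pass to extensions: we give a finitely axiomatisable, coNP-complete intermediate logic of width two whose admissibility problem is undecidable. No intermediate logic of smaller width has an undecidable admissibility problem.

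**Keywords:** admissible rule, bounded width, intermediate logic, non-elementary complexity, decidability.

## 1. Introduction

A rule $\varphi/\psi$ is *admissible* in a logic $L$ if every substitution that turns $\varphi$ into a theorem of $L$ does the same for $\psi$. The *admissibility problem* for $L$ is to recognise such rules. In the version *with parameters*, some atoms are designated as parameters, and substitutions must leave them fixed.

Wolter and Zakharyaschev [2008] proved that admissibility becomes undecidable when $\mathsf K$ or $\mathsf{K4}$ is given the universal modality, or a second modality and nominals. For $\mathsf K$, the extra constructors have recently been shown to be unnecessary [Pawlowski 2026]. For $\mathsf{K4}$ they cannot simply be dropped. Admissibility in $\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{GL}$ and intuitionistic logic is decidable [Rybakov 1997; see also Ghilardi 2000], and in fact coNExpTime-complete [Jeřábek 2007]. Even with parameters, it stays within the exponential hierarchy for all cluster-extensible logics [Jeřábek 2015; 2020]. Chagrov's [1992] decidable modal logic with undecidable admissibility was built for the purpose.

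How hard, then, can admissibility be for a standard logic with one transitive modality and nothing else? We study Fine's [1974] logics of widths two and three. They are not cluster-extensible, and we know of no earlier decision procedure for their admissible rules. The encoding of Wolter and Zakharyaschev does not apply to them either: it needs a global operator, and its frame has width four.

*Our first result is that admissibility without parameters in $\mathsf{K4BW}_3$ is Tower-hard, although the logic itself is coNP-complete.*

*Our second result is that this bound cannot be improved: admissibility with parameters is in Tower for $\mathsf{K4}$, $\mathsf{S4}$, $\mathsf{GL}$ and $\mathsf{Grz}$ of width three, and elementary for these logics of width two.*

*Our third result is that forbidding one further finite subframe makes admissibility undecidable for intuitionistic frames of width two.*

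The undecidability results of Wolter and Zakharyaschev and of Pawlowski come from unification, that is, from rules $\varphi/\bot$. Our premises are trivially unifiable, and the hardness has a different source. Under a width bound, two points can have a common predecessor only if they have nearly the same successors. A premise that must hold at every such predecessor can therefore compare positions in a frame which it cannot itself describe.

Section 2 proves the lower bound and Section 3 the upper bounds. Section 4 deals with intermediate logics.

## 2. Admissibility in modal logics of width three

Put $\Box^+\chi=\chi\wedge\Box\chi$ and $\Diamond^+\chi=\chi\vee\Diamond\chi$. All frames $(W,R)$ are finite and transitive, and $x$ *sees* $y$ if $xRy$. An *upset* is a set closed under $R$. The *cone* ${\uparrow}x$ is the least upset containing $x$. Two points are *comparable* if they are equal or one sees the other; chains and antichains are understood accordingly. The *width* $\mathrm{wd}(X)$ is the largest size of an antichain in $X$. A *$\chi$-point* is a point at which $\chi$ is true.

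For $\Lambda\in\{\mathsf{K4},\mathsf{S4},\mathsf{GL},\mathsf{Grz}\}$, the logic $\Lambda\mathsf{BW}_n$ extends $\Lambda$ with the axiom
$$\bigwedge_{i=0}^n\Diamond p_i\to\bigvee_{i\ne j}\Diamond(p_i\wedge\Diamond^+p_j).$$
We say that $\mathsf{K4}$ *permits* all clusters, $\mathsf{S4}$ the reflexive ones, $\mathsf{GL}$ only irreflexive points, and $\mathsf{Grz}$ only reflexive one-point clusters.

**Fact 2.1** [Fine 1974; 1985]. *$L=\Lambda\mathsf{BW}_n$ is the logic of the finite frames whose clusters are permitted by $\Lambda$ and whose cones have width at most $n$.*

Models on these frames are called *$L$-models*. Each of these logics is coNP-complete, since a countermodel can be cut down to its root and at most $n$ maximal refuting points for each subformula.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. The class Tower consists of the problems solvable in time $\mathrm{tow}(e(m))$ for an elementary function $e$ of the input length $m$. Hardness refers to elementary reductions [Schmitz 2016].

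**Theorem 2.2.** *Admissibility without parameters is Tower-hard for $\mathsf{K4BW}_3$. Admissibility with parameters is Tower-hard for $\mathsf{S4BW}_3$, $\mathsf{GLBW}_3$ and $\mathsf{GrzBW}_3$.*

We reduce from a problem about words. A *system of depth $d$* consists of finite alphabets $A_0,\dots,A_d$, sets $I_j\subseteq A_j$ and $H_j\subseteq A_j^2$, and relations $V_j\subseteq A_j\times A_{j+1}$ for $j<d$. A nonempty word over $A_j$ is *$j$-good* if

- its first letter is in $I_j$, and each pair of consecutive letters is in $H_j$;
- when $j<d$, each of its proper nonempty suffixes has a *companion*, that is, a $(j+1)$-good word of the same length to which it is $V_j$-related letter by letter.

The next lemma adapts the yardstick method of Stockmeyer [1974].

**Lemma 2.3.** *Given a system of depth $d\ge1$ and a set $F\subseteq A_0\setminus I_0$, it is Tower-hard to decide whether some $0$-good word ends in $F$.*

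*Proof.* Number positions from $0$. An *$N$-timer*, for $N\geq 2$, is a system with a set of *bell* letters in $A_0$ satisfying two conditions. There are $0$-good words of every positive length. In each of them no bell occurs before position $N$, and position $N$, if present, carries a bell. A $2$-timer of depth $0$ clearly exists.

Consider a deterministic finite control that repeatedly sweeps a circular tape of $N$ initially blank cells. At step $t\ge1$ it reads $y_t$ and computes its new state and output $(q_t,x_t)=\delta(q_{t-1},y_t)$. The tape is described by
$$y_1,\dots,y_N\text{ are blank},\qquad y_{t+N}=x_t\quad(t\ge1).\tag{1}$$
From an $N$-timer of depth $d$ we build a system of depth $d+1$ whose $0$-good words are exactly the initial segments of this run.

The letters of level $0$ are the tuples $(q_t,x_t,y_t,\min(t,2))$. There is one initial letter, and $H_0$ checks $\delta$ and the last component. Below this level we place the timer, adding three components to its top letters:

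- a tape symbol $z$, constant along a word;
- a flag, also constant along a word;
- a status, maintained by the initial and adjacency conditions, telling whether the position is the first one, a later one before the first bell, the first bell, or a position after it.

The relation $V_0$ imposes three requirements. At the first position, $z=x_t$, and the flag is set iff $t=1$. If the flag is set, $y_t$ is blank at all positions before the first bell. At the first bell, $y_t=z$. Companions then exist for all proper suffixes iff (1) holds throughout the word.

One fixed control can mark a cell, count in binary on the other $N-1$ cells, and enter a bell state on overflow. This takes at least $2^N$ steps. By iteration we obtain, in time polynomial in $i$, an $N$-timer with $N>\mathrm{tow}(i)$.

A problem in Tower is decided by a deterministic Turing machine in space $\mathrm{tow}(e(m))$. A finite control that stores the input can simulate this machine on any longer circular tape. Apply the construction to that control, and let $F$ consist of the letters with an accepting state. ∎

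Fix a system and a set $F$ as in the lemma, and let $L=\mathsf{K4BW}_3$. With variables $l,g,s,b,e$, put
$$\begin{aligned}
\lambda&=l\wedge\neg\Diamond^+g, &\gamma&=g\wedge\neg\Diamond^+l, &\eta_0&=\gamma\wedge s,\\
\pi&=\Diamond\lambda\wedge\Diamond\gamma\wedge\neg\Diamond\eta_0, &\eta&=\Diamond\lambda\wedge\Diamond\eta_0\wedge\neg\Diamond\pi,\\
\iota&=\pi\wedge\neg\Diamond(\lambda\wedge b), &\varepsilon&=\pi\wedge\Diamond(\lambda\wedge e).
\end{aligned}$$
We call $\pi$-points *probes* and $\eta$-points *stem points*. A probe will mark a position in a word, and a stem point the start of a companion.

As in Chagrov's formulas used by Wolter and Zakharyaschev, we exploit the difference between reflexive and irreflexive points. Put $\theta_0=\bot$ and, for $1\le j\le d$,
$$\begin{gathered}
\pi^\bullet=\pi\wedge\neg\Diamond\pi,\qquad \pi^\circ=\pi\wedge\neg\Diamond^+\pi^\bullet,\qquad \theta_j=\eta\wedge\Box(\eta\to\theta_{j-1}),\\
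\eta_j=\theta_j\wedge\neg\theta_{j-1},\qquad \omega_j=\eta\wedge\neg\theta_j\wedge\neg\Diamond\eta_j.
\end{gathered}$$
The following hold in every model, for $1\le j\le d$.

- (K1) A $\pi^\bullet$-point and a $\pi^\circ$-point are incomparable probes.
- (K2) An $\eta_j$-point and an $\omega_j$-point are incomparable stem points.
- (K3) Every $\eta_j$-point sees an $\eta_{j-1}$-point.

In addition, every probe is incomparable with every stem point and every $\eta_0$-point.

Take new symbols $\#$ (start) and $*$ (idle). A *$j$-label* is a triple $(p,u,v)$ with *phase* $p\in\mathbb Z_3$ and
$$(u,v)\in H_j\cup(\{\#\}\times I_j)\cup\{(\#,*),(*,*)\}.$$
It is *fresh* if $u=\#$. Two $j$-labels are *neighbours* if they are equal or form one of the pairs
$$\{(1,u,v),(2,u,v)\},\qquad\{(2,u,v),(0,u,v)\},\qquad\{(0,u,v),(1,v,v')\}.$$
A $j$-label $(p,u,v)$ and a $(j+1)$-label $(p',u',v')$ *fit* if one of the following holds:

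- $p\ne p'$;
- $(v,v')\in V_j$;
- $v'=*$, and at least one of $u'\ne\#$, $u=\#$, $v=*$ is true.

We use further variables $r_0,r_1,r_2$ and $y_{\beta,\ell}$, where $\beta$ is one of $\eta_0,\dots,\eta_d,\omega_1,\dots,\omega_d$ and $\ell$ is a $j$-label for the index $j$ of $\beta$. Let $\varphi$ be the conjunction of the following formulas.

- (P1) $\pi\to r_0\vee r_1\vee r_2$ and $\iota\vee\varepsilon\to r_0$.
- (P2) $\Diamond(\pi\wedge r_p)\wedge\Diamond\beta\to\bigvee\{y_{\beta,\ell}:\ell\text{ has phase }p\}$, for all $p$ and $\beta$.
- (P3) $\neg(\Diamond\pi^\bullet\wedge\Diamond\pi^\circ\wedge\Diamond y_{\beta,\ell}\wedge\Diamond y_{\beta,\ell'})$, whenever $\ell,\ell'$ are not neighbours.
- (P4) $\neg(\Diamond\pi^\bullet\wedge\Diamond\pi^\circ\wedge\Diamond y_{\eta_j,\ell}\wedge\Diamond y_{\eta_{j+1},\ell'})$, whenever $\ell,\ell'$ do not fit.
- (P5) $\neg(\Diamond y_{\eta_j,\ell}\wedge\Diamond y_{\omega_j,\ell'})$, whenever $\ell,\ell'$ have phase $0$ and neither is fresh.
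- (P6) $\Diamond\iota\wedge\Diamond\eta_0\to\bigvee\{y_{\eta_0,(0,\#,v)}:v\in I_0\}$ and $\Diamond\varepsilon\wedge\Diamond\eta_0\to\bigvee\{y_{\eta_0,(0,u,v)}:v\in F\}$.

Let $\psi$ be the negation of
$$\Diamond\big(\Box^+(l\wedge\neg g)\wedge e\wedge\Diamond\Box^+b\wedge\Diamond\Box^+\neg b\big)\ \wedge\ \Diamond\big(\Box^+(g\wedge\neg l)\wedge s\wedge\Diamond\Box^+\neg s\big).\tag{2}$$

**Lemma 2.4.** *Some $0$-good word ends in $F$ iff $\varphi/\psi$ is not admissible in $L$.*

*Proof.* $(\Rightarrow)$ Let $W[0]$ be such a word, with positions $0,\dots,T$. Then $T\ge1$. For each sequence $0=t_0\le\dots\le t_j\le T$ we fix a word $W[t_0,\dots,t_j]$ with positions $t_j,\dots,T$, by recursion on $j$. If $t_{j-1}<t_j$ and $W[t_0,\dots,t_{j-1}]$ does not consist of $*$'s, take a companion of its suffix starting at $t_j$. Otherwise take a word of $*$'s.

With new variables $q_i^0,q_i^1$ for $0\le i\le3T$, define for $c\in\{0,1\}$
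$$\alpha_i^c=\lambda\wedge q_i^c\wedge\neg\Diamond^+q_i^{1-c}\wedge\Diamond\alpha^0_{i-1}\wedge\Diamond\alpha^1_{i-1},$$
omitting the last two conjuncts when $i=0$. The *height* $\mathrm{ht}(x)$ is the largest $i$ such that $x$ sees an $\alpha_i^0$-point or an $\alpha_i^1$-point, and is $0$ if there is none. If $x$ sees $y$, then $\mathrm{ht}(x)\ge\mathrm{ht}(y)$.

**Claim 2.5.** *Suppose a point $x$ of an $L$-model sees an $\eta_0$-point.*

1. *Every probe seen by $x$ has height at least $\mathrm{ht}(x)-1$.*
2. *Of two incomparable stem points seen by $x$, one has height at least $\mathrm{ht}(x)-1$.*
3. *If $x\models\Diamond\pi^\bullet\wedge\Diamond\pi^\circ$, then the stem points seen by $x$ form a chain.*

*Proof of Claim.* For (1) and (2) we may assume $i=\mathrm{ht}(x)\ge2$. Then $x$ sees an $\alpha_{i-1}^0$-point and an $\alpha^1_{i-1}$-point. These are incomparable with each other, with all $\eta_0$-points, and with all probes and stem points of height at most $i-2$. A failure of (1) or (2) would therefore give a four-point antichain in ${\uparrow}x$. By (K1), so would a failure of (3). ∎

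If $x$ sees a $\beta$-point, let $k_\beta(x)$ be the least height of such a point, and put
$$t_\beta(x)=\lceil(k_\beta(x)-1)/3\rceil.$$
Note that $t_{\eta_0}(x)=0$. Associate with $(x,\eta_j)$ the word $W[t_{\eta_0}(x),\dots,t_{\eta_j}(x)]$; the sequence is nondecreasing by (K3). Associate with $(x,\omega_j)$ the word of $*$'s with positions $t_{\omega_j}(x),\dots,T$.

Suppose $x$ also sees a probe of height $k$, and let $t=\lceil k/3\rceil$. By Claim 2.5(1), $k_\beta(x)\le k+1$, so $t_\beta(x)\le t\le T$. Let $\ell(x,\beta,k)=(k\bmod3,u,v)$, where $v$ is the letter of the associated word at position $t$, and $u$ is the preceding letter, or $\#$ if $t=t_\beta(x)$.

Define $\sigma$ as follows.

- It fixes $l,g,s$.
- $\sigma(e)=\alpha^0_{3T}$ and $\sigma(b)=q_0^1\vee\bigvee_{i\ge1}(q_i^0\vee q_i^1)$.
- $\sigma(r_p)$ says that the height is congruent to $p$ modulo $3$.
- $\sigma(y_{\beta,\ell})$ is true at $x$ iff $x$ sees a $\beta$-point and a probe of some height $k$ with $\ell(x,\beta,k)=\ell$.

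These conditions are expressible, because there are finitely many heights and each is defined by a formula.

We check $\sigma(\varphi)$ at a point $x$ of an $L$-model. Points satisfying $\sigma(\iota)$ have height $0$, and points satisfying $\sigma(\varepsilon)$ have height $3T$. So (P1), (P2) and (P6) hold by construction.

For the other conjuncts, suppose $x$ sees points $c,c'$ carrying labels obtained from probes of heights $k,k'$. By Claim 2.5(1), $|k-k'|\le1$. In particular, equal phases imply $k=k'$.

In (P3) and (P4), the stem points seen by $x$ form a chain. Of two such points with different heights, the one with the larger height sees the other. Hence $k_\beta(c)=k_\beta(c')$ whenever both are defined. In (P3) the two labels thus come from the same word and are neighbours. In (P4) they come from $W[t_0,\dots,t_j]$ and $W[t_0,\dots,t_{j+1}]$, and they fit by the choice of these words.

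If (P5) failed, we would have $k=k'=3t$ and $t_{\eta_j}(c),t_{\omega_j}(c')\le t-1$. Then $k_{\eta_j}(c)$ and $k_{\omega_j}(c')$ would both be at most $3t-2\le\mathrm{ht}(x)-2$, contrary to (K2) and Claim 2.5(2). So $\sigma(\varphi)\in L$.

To refute $\sigma(\psi)$, take two-point layers numbered $0,\dots,3T$, each point seeing all earlier layers. Make $l$ true exactly on these layers, and let $q_i^0,q_i^1$ name the two points of layer $i$. Add a separate two-point chain of $g$-points, with $s$ true only at the point that sees the other. Finally add a root. This model has width three, and its root satisfies the $\sigma$-instance of (2).

$(\Leftarrow)$ Suppose $\sigma(\varphi)\in L$ and $\sigma(\psi)\notin L$. In every model below we evaluate each variable of the rule as its $\sigma$-image. Then $\varphi$ is true throughout every $L$-model, and truth at a point depends only on its cone.

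Take an $L$-model in which (2) holds at some point, and let $x,z$ witness its two conjuncts. The cones $X={\uparrow}x$ and $Z={\uparrow}z$ are disjoint, and $X$ contains two incomparable points. Hence $\mathrm{wd}(X)=2$ and $Z$ is a chain. Choose a cone $X_0\subsetneq X$ on which $b$ is false, and a cone $Z_0\subseteq Z$ on which $s$ is false. Choose upsets
$$X_0\subset X_1\subset\dots\subset X_K=X,$$
each adding one cluster to the previous one.

We extend $X\cup Z$ by the following points, with any underlying valuation, and close transitively.

- For $k\le K$, the point $a_k$ sees $X_k\cup Z_0$. It is irreflexive for even $k$ and reflexive for odd $k$.
- Put $o()=z$. For $1\le j\le d$ and $k_1\le\dots\le k_j\le K$, there are an irreflexive point $o(k_1,\dots,k_j)$ and a reflexive point $o^\circ(k_1,\dots,k_j)$. Both see $X_{k_j}$ and $o(k_1,\dots,k_{j-1})$. Their *index* is $k_j$, and the index of $z$ is $0$.
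- For each point $o$ of the previous item with index at most $k$, the irreflexive point $c(o,k)$ sees $o$ and $a_k$.

Every new point sees an $l$-point and a $g$-point, so it satisfies neither $\lambda$ nor $\gamma$. It follows that the $a_k$ satisfy $\pi^\bullet$ and $\pi^\circ$ alternately, that $a_0\models\iota$ and $a_K\models\varepsilon$, and that $o(k_1,\dots,k_j)\models\eta_j$ and $o^\circ(k_1,\dots,k_j)\models\omega_j$.

Two kinds of sets generate upsets of width at most three, and so can be given a common predecessor in an $L$-model.

*Test 1:* $\{a_i,a_{i+1},c(o,k),c(o',k')\}$, where $k,k'\in\{i,i+1\}$ and $o\in{\uparrow}o'$. The set $Z$, the stem points present and $c(o',k')$ form a chain. The remaining new points all see $X_i$, and together with $X_{i+1}\setminus X_i$ they are covered by two chains. Since $\mathrm{wd}(X)=2$, the complement of the first chain has width at most two.

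*Test 2:* $\{c(o,k),c(o',k)\}$, where $o=o(\bar k,k)$ and $o'=o^\circ(\bar k,k')$ with $k'\le k$. The set $Z$, the stem points in ${\uparrow}o'$ and $c(o',k)$ form a chain. The remaining new points are $o$, $a_k$ and $c(o,k)$. They all see $X_k$ and are covered by two chains.

Test 1 also shows that all the cones constructed have width at most three.

By (P1), choose phases $p_k$ with $a_k\models r_{p_k}$ and $p_0=p_K=0$. By (P2), choose labels $\ell(o,k)=(p_k,u(o,k),v(o,k))$ with $c(o,k)\models y_{\beta,\ell(o,k)}$. Here $\beta=\eta_j$ for $o=o(k_1,\dots,k_j)$ and $\beta=\omega_j$ for $o=o^\circ(k_1,\dots,k_j)$. By (P6), we can arrange that $u(z,0)=\#$, $v(z,0)\in I_0$ and $v(z,K)\in F$. Applying (P3)–(P5) at the common predecessors gives the following, whenever the labels are defined.

- (a) $\ell(o,k)$ and $\ell(o,k+1)$ are neighbours.
- (b) $\ell(o(\bar k),k)$ and $\ell(o(\bar k,k'),k)$ fit.
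- (c) If $p_k=0$, then $\ell(o(\bar k,k),k)$ or $\ell(o^\circ(\bar k,k'),k)$ is fresh.

Lift the phases to integers $m_k\equiv p_k \pmod 3$ with $m_0=0$ and $|m_{k+1}-m_k|\le1$. This walk need not be monotone, but it cannot go far backwards.

**Claim 2.6.** *There are no $k<k'$ and $t$ with $m_k=3t$ and $m_{k'}=3t-3$.*

*Proof of Claim.* Take such a pair with $k'-k$ least. The values strictly between them lie in $\{3t-2,3t-1\}$. By (c), one of $o(k)$, $o^\circ(k)$ has a label $(0,\#,v)$ at $k$. By (a), its label at $k'-1$ is $(1,\#,v)$. This label has no neighbour of phase $0$, a contradiction. ∎

Write $m_K=3T$. By the claim, $T\ge0$ and the walk never reaches $3T+3$. For $0\le t\le T$, let $\tau_t$ be the first $k$ with $m_k=3t$, and put $\tau_{T+1}=K$. Between $\tau_t$ and $\tau_{t+1}$ the walk stays in $[3t-2,3t+3]$.

Let $o$ have index at most $\tau_t$. Consider the symbol that equals $v(o,k)$ when $m_k\le3t$ and $u(o,k)$ when $m_k>3t$. By (a), it is constant for $\tau_t\le k\le\tau_{t+1}$. Hence
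$$u(o,\tau_{t+1})=v(o,\tau_t)\quad(t<T),\qquad v(z,K)=v(z,\tau_T).\tag{3}$$

**Claim 2.7.** *Let $o=o(\bar k)$ have index $\tau_t$, where $\bar k$ has length $j$ and $t\le T$. If $\ell(o,\tau_t)$ is fresh and $v(o,\tau_t)\ne*$, then the word $v(o,\tau_t)\cdots v(o,\tau_T)$ is $j$-good.*

*Proof of Claim.* We use downward induction on $j$. By (3) and the definition of labels, the word contains no $*$ and satisfies the conditions given by $I_j$ and $H_j$.

Let $j<d$ and $t<t'\le T$. By (3), neither $o$ nor $o^\circ(\bar k,\tau_t)$ has a fresh label at $\tau_{t'}$. By (c), the point $o'=o(\bar k,\tau_{t'})$ does. By (b), $v(o',\tau_{t'})\ne*$. The induction hypothesis makes the word of $o'$ $(j+1)$-good, and (b) makes it a companion of the suffix starting at $t'$. ∎

Applied to $z$, the claim gives a $0$-good word, which ends in $F$ by (3). This proves Lemma 2.4. ∎

The first assertion of Theorem 2.2 follows. For the second, take parameters $c_j,c_j'$ for $0\le j\le d$ and redefine
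$$\begin{aligned}
\pi^\bullet&=\pi\wedge c_0\wedge\neg\Diamond^+(\pi\wedge c_0'), &\pi^\circ&=\pi\wedge c'_0\wedge\neg\Diamond^+(\pi\wedge c_0),\\
\eta_j&=\eta\wedge c_j\wedge\neg\Diamond^+(\eta\wedge c_j')\wedge\Diamond\eta_{j-1}, &\omega_j&=\eta\wedge c_j'\wedge\neg\Diamond^+(\eta\wedge c_j)
\end{aligned}$$
for $j\ge1$. Properties (K1)–(K3) still hold. In both directions, make all constructed points reflexive, or all irreflexive in the case of $\mathsf{GL}$. In $(\Leftarrow)$, make just the required parameter true at each new probe and stem point. The rest of the proof is unchanged. ∎

## 3. Deciding admissibility at widths two and three

**Theorem 3.1.** *Let $\Lambda\in\{\mathsf{K4},\mathsf{S4},\mathsf{GL},\mathsf{Grz}\}$. Admissibility with parameters is in Tower for $\Lambda\mathsf{BW}_3$ and is elementary for $\Lambda\mathsf{BW}_2$. In particular, all the problems in Theorem 2.2 are Tower-complete.*

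The proof characterises non-admissibility by finite models, puts these models into a normal form, and describes the normal forms in monadic second-order logic on words.

Fix $L=\Lambda\mathsf{BW}_n$ with $n\in\{2,3\}$, and a rule $\varphi/\psi$. Let $\Sigma$ be the set of its subformulas, $\Sigma_\Box=\{\chi:\Box\chi\in\Sigma\}$ and $d=|\Sigma_\Box|+1$. Write $e(x)$ for the assignment at $x$ to the parameters of the rule. A *cluster type* is a permitted cluster whose points carry pairwise distinct such assignments, taken up to isomorphism.

For an $L$-model $M$, put $M^{(0)}=M$. To obtain $M^{(j+1)}$, consider each upset $U\subseteq M^{(j)}$ with $\mathrm{wd}(U)\le n$, including $\emptyset$, and each cluster type $\kappa$. Add a cluster $[U,\kappa]$ of type $\kappa$ whose successors outside itself are exactly $U$, unless it was added at an earlier step. The added points are called *new*. So far only the parameters have values at them.

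Call $M$ a *witness* if $\mathrm{wd}(M)\le n$, the formula $\psi$ is false somewhere in $M$, and the valuation of $M$ extends to $M^{(d)}$ so that $\varphi$ is true everywhere.

Testing admissibility by extending finite models goes back to Rybakov [1997]. The proof below combines this idea with Fine's [1985] selection of maximal points.

**Lemma 3.2.** *The rule $\varphi/\psi$ is not admissible in $L$ iff it has a witness.*

*Proof.* $(\Rightarrow)$ Let $\sigma(\varphi)\in L$, and let a rooted $L$-model $N$ refute $\sigma(\psi)$. Give the remaining atoms arbitrary values at the new points of $N^{(d)}$, which is then an $L$-model. Evaluating each variable $p$ as $\sigma(p)$ turns $N$ into a witness.

$(\Leftarrow)$ Fix a witness $M$ and a suitable valuation on $M^{(d)}$. Call a pair $(e,B)$ with $B\subseteq\Sigma_\Box$ *quiet* if some assignment to the variables has the following property. When the parameters are evaluated by $e$, and $\Box\chi$ is declared false exactly for $\chi\in B$, both $\varphi$ and all members of $\Sigma_\Box\setminus B$ come out true. Fix one such assignment for each quiet pair.

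Take new variables $q_a$ for $a\in M$. In an arbitrary $L$-model $N$ we define increasing upsets $D_j$, increasing subsets $S_j\subseteq D_j$, and a parameter-preserving p-morphism $f$ from the subframe $S_j$ into $M^{(j)}$.

Let $S_0=D_0$ be defined by
$$\Box^+\bigvee_{a\in M}\Big(q_a\wedge\bigwedge_{b\ne a}\neg q_b\wedge e(a)\wedge\bigwedge_{aRb}\Diamond q_b\wedge\bigwedge_{\neg aRb}\neg\Diamond q_b\Big),$$
where $e(a)$ is read as a conjunction of literals. On this set put $f(x)=a$ if $x\models q_a$.

For $x\notin D_j$, let $U_j(x)$ be the $f$-image of the set of successors of $x$ in $S_j$. It is an upset of width at most $n$. Let $B_j(x)$ be the set of members of $\Sigma_\Box$ that are false somewhere in $U_j(x)$. Put
$$Q_j=\{x\notin D_j:(e(y),B_j(y))\text{ is quiet for all }y\in{\uparrow}x\setminus D_j\},\qquad X_j=N\setminus(D_j\cup Q_j).$$
The set $D_j\cup Q_j$ is an upset. Let $T_j$ consist of the $x\in X_j$ satisfying one of two conditions:

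1. $x$ has no successor in $X_j$;
2. for some $U$ and $E$, every $y\in X_j\cap{\uparrow}x$ satisfies $U_j(y)=U$ and $e(y)\in E=\{e(z):z\in X_j,\ yRz\}$.

Then $T_j$ is an upset of $X_j$ containing all its maximal clusters. Map $x\in T_j$ to the point with assignment $e(x)$ in $[U_j(x),\kappa]$. In case 1, $\kappa$ is an irreflexive point. In case 2, it is the reflexive cluster with assignments $E$. This type is permitted, because it is a p-morphic image of a maximal cluster of $X_j$ in ${\uparrow}x$.

Put $S_{j+1}=S_j\cup T_j$ and $D_{j+1}=D_j\cup Q_j\cup T_j$. The extended map $f$ is again a p-morphism.

We show by induction on $j\le d$ that $|B_j(x)|\ge j$ for $x\notin D_j$. A point $x\notin D_{j+1}$ sees a maximal cluster of $X_j$. That cluster contains a point $y$ for which $(e(y),B_j(y))$ is not quiet. We have $U_j(y)\subseteq{\uparrow}f(y)\subseteq U_{j+1}(x)$, and so $B_j(y)\subseteq B_{j+1}(x)$. If these sets were equal, the assignment at $f(y)$ would make $(e(y),B_j(y))$ quiet. The inclusion is therefore strict, which completes the induction. Consequently $D_d=N$.

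Evaluate the variables at $x\in S_d$ as at $f(x)$, and at $x\in Q_j$ by the assignment fixed for $(e(x),B_j(x))$. By induction on formulas, each member of $\Sigma$ then has at $x$ the value it has at $f(x)$, or the value computed from that quiet pair, respectively. For the step $\Box\chi$, note that the successors in $S_d$ of a point of $Q_j$ lie in $S_j$, and that if such a point refutes $\chi$, then by quietness one of these successors does too. Thus $\varphi$ is true throughout $N$.

All the sets used, including the fibres of $f$, are defined by formulas in the parameters and the $q_a$ that do not depend on $N$. So the valuation is given by a substitution $\sigma$, and $\sigma(\varphi)\in L$ by Fact 2.1. For $N=M$, with $q_a$ true only at $a$, we recover the original valuation. Hence $\sigma(\psi)\notin L$. ∎

The next lemma lets us replace one witness by another.

**Lemma 3.3.** *Let $M$ be a witness and $M'$ an $L$-model with $\mathrm{wd}(M')\le n$. Suppose $h$ maps upsets of $M'$ to upsets of $M$, preserves finite unions, and satisfies $h(M')=M$. Suppose also that, for all upsets $V\subseteq U$ of $M'$,*

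1. *the same members of $\Sigma$ are false somewhere in $U$ as in $h(U)$;*
2. *$\mathrm{wd}(h(U)\setminus h(V))\le\mathrm{wd}(U\setminus V)$.*

*Then $M'$ is a witness.*

*Proof.* Map the new clusters of $M'^{(d)}$ to new clusters of $M^{(d)}$, step by step, by
$$f([U,\kappa])=[U^*,\kappa],\qquad U^*=h(U\cap M')\cup f(U\setminus M').$$
By induction $U^*$ is an upset. We must check that its width is at most $n$.

An antichain in $U^*$ consists of points $f(y_1),\dots,f(y_r)$ with $y_i\in U$, and a set $A\subseteq M$. The $y_i$ are pairwise incomparable. Let $V=M'\cap\bigcup_i{\uparrow}y_i$. Then $A\subseteq h(U\cap M')\setminus h(V)$. By (2), the set $(U\cap M')\setminus V$ contains an antichain of size $|A|$, and together with the $y_i$ this is an antichain in $U$. So $r+|A|\le n$.

Give each new point $y$ the valuation of $f(y)$. By (1) and induction on formulas, $y$ and $f(y)$ agree on $\Sigma$. Condition (1) for $U=M'$ shows that $\varphi$ holds throughout $M'$ and that $\psi$ fails somewhere in it. ∎

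A *ladder* in a model is a nonempty sequence of antichains, its *layers*, all of the same size at least two, in which every point sees all earlier layers. We require its points to be one-point clusters with the same valuation, the same reflexivity, and the same successors and predecessors outside the ladder.

**Lemma 3.4.** *If there is a witness, then there is one consisting of polynomially many disjoint ladders and polynomially many other clusters, each of these clusters having at most $2^{|\Sigma|}$ points. The polynomial bounds depend only on $|\Sigma|$.*

*Proof.* Let $P$ be the poset of clusters of a witness $M$, where $a<b$ means that $a\ne b$ and $a$ sees $b$. Call a cluster *critical* if, for some $\chi\in\Sigma$, it is maximal among the clusters in which $\chi$ fails somewhere. There are at most $n|\Sigma|$ critical clusters.

Write $a\preceq b$ if, for every critical $c$,
$$b\le c\ \Rightarrow\ a\le c\qquad\text{and}\qquad c\le a\ \Rightarrow\ c\le b.$$
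This preorder contains $\le$, and agrees with $\le$ when either argument is critical. We call its equivalence classes simply *classes*, order them by $\preceq$, and write ${\Uparrow}G=\{H:G\preceq H\}$. Each critical cluster forms a class of its own.

By Dilworth's theorem, partition $P$ into at most $n$ chains, called *tracks*. The classes meeting a track form a chain. There are at most $2n|\Sigma|+1$ of them, since the sets of critical clusters above and below an element change monotonically along the track.

We build a poset $P'$ out of blocks and spacers.

*Blocks.* Each class $G$ has a block $B_G$. If $G$ meets only one track, $B_G$ has one element, which we call the *layer of* every $a\in G$. Otherwise, $B_G$ has $2|G|$ layers and one column for each track meeting $G$. In this case enumerate $G$ as $a_1,a_2,\dots$ so that $a_i<a_j$ implies $j<i$, and let layer $2i$ be the *layer of* $a_i$.

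*Spacers.* Let $G$ be a noncritical class meeting track $i$. Let $J_0$ be the union of the sets ${\Uparrow}H$ over all $H\succ G$ that are critical or meet track $i$. Choose upsets of classes
$$J_0\subset J_1\subset\dots\subset J_r={\Uparrow}G,\tag{4}$$
each adding one class to the previous one. Introduce a spacer $(i,G,J)$ for each $J$ in (4).

The order on $P'$ is generated by the following relations, in which a block stands for each of its elements.

- Within a block, later layers lie below earlier ones.
- $B_G<B_H$ if $G\prec H$.
- $(i,G,J)<B_H$ if $H\in J$.
- $B_H<(i,G,J)$ if $H\preceq G$ and $H\notin J$.
- $(i,G,J)<(i,G',J')$ if $G\prec G'$, or if $G=G'$ and $J\supsetneq J'$.

Put $D(i,G,J)=J$, and $D(p)={\Uparrow}G\setminus\{G\}$ for $p\in B_G$. Every generating pair $p<q$ satisfies $D(p)\supseteq D(q)$. If moreover $q\in B_H$ and $p\notin B_H$, then $H\in D(p)\setminus D(q)$. It follows that there are no cycles, and that
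$$\text{for }p\notin B_H:\qquad p<B_H\iff H\in D(p).\tag{5}$$
The spacers and columns belonging to one track form a chain, so $\mathrm{wd}(P')\le n$.

For an upset $U$ of $P'$, put
$$h(U)=\{a\in P:U\text{ meets the layer of }a\}.$$
This is an upset of $P$. The map $h$ preserves unions, and $h(P')=P$.

**Claim 3.5.** *For upsets $V\subseteq U$ of $P'$, we have $\mathrm{wd}(h(U)\setminus h(V))\le\mathrm{wd}(U\setminus V)$.*

*Proof of Claim.* Let $A\subseteq h(U)\setminus h(V)$ be an antichain, and let $G_a$ be the class of $a\in A$. The elements of $A$ lie on different tracks, and the convex set $U\setminus V$ meets the layer of each of them.

Let $\mathcal F$ be the set of classes $H$ with $H\preceq G_a$ for some $a\in A$. Its maximal members are among the $G_a$; call them *top* classes. Call $a$ *low* if $G_a$ is not top. Call a top class *covered* if it lies above the class of a low element.

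If $a$ is low, then no critical $c\succeq G_a$ belongs to $\mathcal F$. Otherwise $c\preceq G_b$ for some top class $G_b$, and $a\le c\le b$ with $a\neq b$.

We choose $|A|$ elements of $U\setminus V$.

*Case 1: $a$ is low and lies on track $i$.* Let $G$ be the highest class in $\mathcal F$ meeting that track. Then $G$ is noncritical, and its set $J_0$ is disjoint from $\mathcal F$. Let $J$ be the first set in (4) meeting $\mathcal F$. Then $J\cap\mathcal F=\{H\}$ for a covered top class $H$. Choose the spacer $(i,G,J)$. It lies between $B_{G_a}$ and $B_H$, and hence in $U\setminus V$.

*Case 2: $G_a$ is a covered top class and $a$ lies on track $i$.* The class $G_a$ is noncritical. Choose the spacer $(i,G_a,{\Uparrow}G_a)$. It lies between the block of a low element and $B_{G_a}$.

*Case 3: $G$ is an uncovered top class.* Choose $|A\cap G|$ incomparable elements of $B_G\cap(U\setminus V)$. This is clearly possible if $|A\cap G|=1$. Otherwise $G$ meets at least $|A\cap G|$ tracks, and $U\setminus V$ contains a whole layer lying between the layers of two elements of $A\cap G$.

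For each chosen spacer $p$, the set $D(p)\cap\mathcal F$ consists of one covered top class. For each chosen block element it is empty. By (5) and the monotonicity of $D$, a chosen block element is therefore incomparable with all other chosen elements.

Finally, suppose $p<q$ for two chosen spacers. They lie on different tracks, so $p<r<q$ for some element $r$ of a block $B_H$. Since $D(r)\supseteq D(q)$ meets $\mathcal F$, the class $H$ belongs to $\mathcal F$ and is not top. But $H\in D(p)$ by (5), a contradiction. ∎

It remains to turn $P'$ into a model $M'$. For a critical class, use the original cluster, keeping one point for each assignment to the atoms of the rule that occurs in it. For a noncritical class $G$, fix a point $x_G$ in one of its clusters. Make every block element and spacer of $G$ a one-point cluster with the valuation and reflexivity of $x_G$.

By (5) and the choice of $J_0$, every point of $M'$ sees the same critical clusters as its original. If $x_G$ refutes $\chi\in\Sigma$, it sees a critical cluster in which $\chi$ fails. By induction on formulas, all points therefore agree with their originals on $\Sigma$.

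In both models, the critical clusters in an upset determine which members of $\Sigma$ fail in it, and $h$ preserves the set of these clusters. So $M'$ is a witness by Lemma 3.3. Its blocks with several columns are ladders, and there are polynomially many classes and spacers. ∎

Shrinking each ladder of this witness to one designated layer gives a *template*. The possible templates can be listed in elementary time. An *instance* of a template is obtained by expanding the designated layers to ladders of arbitrary positive lengths. This does not change the width.

Since $n\le3$, the ladders are linearly ordered: two incomparable ladders would contain a four-point antichain. So all the layers of an instance can be numbered $1,\dots,N$, each seeing all earlier ones. We represent the instance by a word with positions $0,\dots,N$ recording which ladder each layer belongs to.

**Lemma 3.6.** *For each template one can construct, in elementary time, a monadic second-order sentence true in exactly the words that represent witnesses. For $n=2$, its number of quantifier alternations is bounded by a constant.*

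*Proof.* Let $M$ be an instance. For an upset $U\subseteq M$, let $\mathrm{pos}(U)$ be the last layer it meets, or $0$ if there is none. The upset is determined by this position and bounded additional data, namely its points outside the ladders and its columns in that layer. Here and below, "bounded" means taken from a set of elementary size that does not depend on the instance. For $x\in M^{(d)}$, put $\mathrm{pos}(x)=\mathrm{pos}({\uparrow}x\cap M)$.

Up to isomorphism over $M$, the cones of new points are exactly the rooted structures obtained by adding clusters of permitted types to an upset of $M$, subject to four conditions:

- no point of $M$ sees an added cluster;
- the width is at most $n$;
- no chain contains more than $d$ added clusters;
- no two added clusters have the same type and the same successors outside themselves.

Such a cone has at most $nd$ new clusters. Thus every point of $M^{(d)}$ is described by bounded data and at most $nd$ positions. Correctness of a description, equality of the points described, and the accessibility relation are first-order conditions on the word. They can be written with a constant number of quantifier alternations.

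A valuation on tuples of positions is not a monadic object, and here we use the width bound again. Let $\mathrm{st}(x)$ be the set of new clusters $y\subseteq{\uparrow}x$ with $\mathrm{pos}(y)\le\mathrm{pos}(x)-2$. These clusters are incomparable with every point of layer $\mathrm{pos}(x)-1$, which is contained in ${\uparrow}x$. Hence
$$\mathrm{wd}(\mathrm{st}(x))\le n-2\le1.$$

Call a chain of new clusters a *stem* if it is upward closed among the new clusters. Under inclusion, stems form a tree of height at most $d$ with root $\emptyset$. Each $\mathrm{st}(x)$ is a stem, and
$$xRy\quad\Longrightarrow\quad\mathrm{st}(y)\subseteq\mathrm{st}(x).\tag{6}$$

If $\mathrm{st}(x)=s$ and $\mathrm{pos}(x)=k$, then every position in the description of $x$ is $k$, $k-1$, or a position in the description of $s$. For fixed $s$, the points with stem $s$ are therefore indexed by one position and bounded data; when a point has several indices, we use the first. So an assignment of truth values to the members of $\Sigma$ at all these points is a tuple $\bar X_s$ of sets of positions.

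Consider the requirement that, at the points with stem $s$, these values agree with the parameters, satisfy the Boolean and modal truth clauses, and make $\varphi$ true. By (6), it involves only the tuples $\bar X_{s'}$ for stems $s'\subseteq s$. For stems of length $j$ it is expressed by a first-order formula $\xi_j$. In $\xi_0$ we also require that the word represents an instance, that the values agree with its valuation, and that $\psi$ fails at one of its points.

No requirement involves two stems that are incomparable under inclusion. Hence the word represents a witness iff it satisfies
$$\exists\bar X_0\Big(\xi_0\wedge\forall s_1\exists\bar X_1\big(\xi_1\wedge\forall s_2\exists\bar X_2(\xi_2\wedge\dots\wedge\forall s_d\exists\bar X_d\,\xi_d)\big)\Big).$$
Here $s_0=\emptyset$, and $s_{j+1}$ ranges over the children of $s_j$, each given by one position and bounded data. For $n=2$ every $\mathrm{st}(x)$ is empty, and $\exists\bar X_0\,\xi_0$ suffices. ∎

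Satisfiability of monadic second-order sentences on finite words is decidable by translation to automata [Büchi 1960]. The time required is a tower of exponentials in the size of the sentence, of height linear in the number of alternations. Theorem 3.1 now follows from Lemmas 3.2, 3.4 and 3.6. ∎

## 4. Admissibility in intermediate logics

Let $\mathsf{BW}_n$ be the intermediate logic of finite rooted posets of width at most $n$. A rule is admissible in an intermediate logic iff its Gödel translation is admissible in the greatest modal companion of that logic [Rybakov 1997]. For $\mathsf{BW}_n$ this companion is $\mathsf{GrzBW}_n$, so Theorem 3.1 yields:

**Theorem 4.1.** *Admissibility without parameters is decidable for $\mathsf{BW}_3$ and elementary for $\mathsf{BW}_2$.*

This does not extend to all finitely axiomatisable extensions. Let $\mathfrak N$ be the six-point poset generated by
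$$z_3<z_2<z_1<z_0,\qquad c<z_0,\qquad c<z'.$$
Let $\mathcal C$ be the class of finite rooted posets of width at most two with no induced copy of $\mathfrak N$, and let $L_2$ be its intermediate logic.

**Theorem 4.2.** *The logic $L_2$ is finitely axiomatisable and coNP-complete, and its admissibility problem without parameters is undecidable.*

Width two is the least possible. Intermediate logics of width one are decidable and structurally complete [Dzik and Wroński 1973], so their admissibility problems are decidable.

Membership in coNP follows by selecting maximal refuting points, since $\mathcal C$ is closed under rooted subposets. Hardness follows from Glivenko's theorem.

For the axiomatisation we use two standard facts [Chagrov and Zakharyaschev 1997]. A finite poset refutes the subframe formula of a rooted poset $\mathfrak F$ iff one of its subposets maps p-morphically onto $\mathfrak F$. Logics axiomatised by subframe formulas, as $\mathsf{BW}_2$ is, have the finite model property.

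Let $\mathfrak F$ be $\mathfrak N$ with a root added. Given a p-morphism onto $\mathfrak F$ from a poset of width at most two, lift the chain $z_3<z_2<z_1<z_0$, and separately lift $c$ with its two successors. Both lifts of $z_0$ are incomparable with the lift of $z'$, so they are comparable with each other. The higher one completes a copy of $\mathfrak N$. Conversely, a copy of $\mathfrak N$ in a rooted poset gives a copy of $\mathfrak F$. So the subframe formula of $\mathfrak F$ axiomatises $L_2$ over $\mathsf{BW}_2$.

For undecidability we use contractibility of loops, a device familiar from distributed computing [Herlihy and Rajsbaum 1997; Gafni and Koutsoupias 1999]. A simplicial complex is *flag* if every set of pairwise adjacent vertices spans a simplex.

It is undecidable whether an induced cycle of length at least four in a finite flag complex is null-homotopic. To see this, take a finitely presented group with undecidable word problem [Boone 1959] and a word $w$. Add a generator $t$ with the relation $t=w$. Triangulate the presentation complex with the loop $t$ as a subcomplex, and subdivide barycentrically.

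Fix such a complex $\mathcal K$ and cycle. Divide the cycle into four consecutive arcs $E_1,\dots,E_4$, each with at least one edge. The cycle is null-homotopic iff there is a *filling*: a continuous map from a square to $\mathcal K$ sending its left, bottom, right and top sides into $E_1,E_2,E_3,E_4$, respectively.

Take variables $p,q,a,a',b,b'$, and $y_v$ for each vertex $v$ of $\mathcal K$. Put $\zeta_i=\bigwedge_{v\notin E_i}y_v$. Let $\varphi$ be the conjunction of
$$\begin{gathered}
\neg(p\wedge q),\qquad \bigwedge_v y_v\to\neg p\vee\neg q,\qquad y_u\vee y_v\quad(u,v\text{ distinct and nonadjacent}),\\
(p\to a)\to\zeta_1,\qquad(q\to b)\to\zeta_2,\qquad(p\to a')\vee\zeta_3,\qquad(q\to b')\vee\zeta_4,
\end{gathered}$$
and let
$$\psi=\neg(p\wedge a)\vee(p\to a')\vee\neg(q\wedge b)\vee(q\to b').$$

**Lemma 4.3.** *There is a filling iff $\varphi/\psi$ is not admissible in $L_2$.*

*Proof.* $(\Leftarrow)$ Suppose $\sigma(\varphi)\in L_2$, and take a model on a frame in $\mathcal C$ refuting $\sigma(\psi)$. As before, evaluate the variables of the rule through $\sigma$.

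The $p$-points and the $q$-points form disjoint nonempty upsets. By the width bound they are chains, say $x_0>\dots>x_k$ and $x'_0>\dots>x'_m$. Since $\psi$ fails, we have $x_0\models a$, $x_k\not\models a'$, $x'_0\models b$ and $x'_m\not\models b'$.

Let $c_{ij}$ be a new point whose strict successors are ${\uparrow}x_i\cup{\uparrow}x'_j$. At all new points, the underlying valuation makes every variable false. The cone of $c_{ij}$ belongs to $\mathcal C$, so $\varphi$ holds there, and $c_{ij}$ refutes $y_{g(i,j)}$ for some vertex $g(i,j)$. Also, $c_{ij}$ satisfies neither $p$ nor $q$. The last four conjuncts of $\varphi$ therefore put $g(0,j)$, $g(i,0)$, $g(k,j)$ and $g(i,m)$ in $E_1,E_2,E_3,E_4$, respectively. Opposite arcs are disjoint, so $k,m\ge1$.

Triangulate the grid using the diagonals from $(i+1,j)$ to $(i,j+1)$. For any edge of this triangulation, put a root below the cones of the two corresponding new points. One of these two points lies below all the $x_i$ present, and the other below all the $x'_j$ present, so the width is two. Apart from the root, only these two points have incomparable successors, and each is incomparable with at most two points. So neither can play the role of $c$ in $\mathfrak N$, and the frame is in $\mathcal C$.

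By $\varphi$, the two values of $g$ are equal or adjacent. As $\mathcal K$ is flag and the cycle is induced, $g$ extends to a simplicial map that is a filling.

$(\Rightarrow)$ Take a grid so fine that, for each grid point, the filling maps the adjoining cells into the open star of one vertex of $\mathcal K$. Assign that vertex to the grid point. The values at the corners of each cell then span a simplex, and the values on each side lie in the corresponding arc.

Repeat each row and column three times. We obtain a map $g$ on $\{0,\dots,N\}^2$ that sends points differing by at most two in each coordinate to equal or adjacent vertices. It also sends the three outermost lines on each side into the corresponding arc.

With new variables $t_i$, define for $i<N$
$$\begin{aligned}
\alpha_0&=\neg p,&\alpha_{i+1}&=p\to t_i\vee(t_i\to\alpha_i),\\
\beta_0&=\neg\neg p,&\beta_{i+1}&=\neg p\to t_i\vee(t_i\to\beta_i),
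\end{aligned}$$
and put $\alpha_{N+1}=\beta_{N+1}=\top$. Then $\alpha_i$ implies $\alpha_{i+1}$, and $\beta_i$ implies $\beta_{i+1}$. Call a point a *cell* if it refutes both $\alpha_0$ and $\beta_0$. Its *coordinates* are the largest $i$ and $j$ such that it refutes $\alpha_i$ and $\beta_j$.

In a model on a frame in $\mathcal C$, suppose $x\le c$ and $c$ is a cell. Then $x$ is a cell too. We claim that each coordinate of $x$ exceeds that of $c$ by at most two.

Suppose instead that $c$ satisfies $\alpha_{i+1}$ while $x$ refutes $\alpha_{i+3}$. Then above $x$ there are $p$-points $z_3<z_2<z_1$ refuting $\alpha_{i+1}$. They are incomparable with $c$. Choose a $\neg p$-point $z'>c$. All $p$-points are incomparable with $z'$, so they form a chain. Its top $z_0$ lies strictly above both $c$ and $z_1$. This gives a copy of $\mathfrak N$, a contradiction. The second coordinate is treated symmetrically.

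Let $\sigma$ send $p,q,a,a',b,b'$ to $p,\neg p,\alpha_1,\alpha_N,\beta_1,\beta_N$, respectively, and put
$$\sigma(y_v)=\bigwedge_{g(i,j)=v}(\alpha_{i+1}\wedge\beta_{j+1}\to\alpha_i\vee\beta_j).$$
A point refutes $\sigma(y_v)$ iff its cone contains a cell whose coordinates are sent to $v$. The claim and the properties of $g$ now verify each conjunct of $\sigma(\varphi)$. So $\sigma(\varphi)\in L_2$.

Finally, put a root below two disjoint chains of $N+1$ points. This frame is in $\mathcal C$. Make $p$ true on one chain, and $t_i$ true on the top $i+1$ points of both. The root then refutes $\sigma(\psi)$.

This proves Lemma 4.3, and with it Theorem 4.2. ∎

## 5. Conclusion

Adding the universal modality to $\mathsf{K4}$ makes admissibility undecidable. Bounding the width by three, with no change of language, makes it Tower-complete while bringing the logic itself down to coNP. For the standard logics of width two the problem is elementary, yet one additional subframe axiom over $\mathsf{BW}_2$ makes it undecidable.

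Our parameter-free Tower lower bound uses both reflexive and irreflexive points. We have not determined the exact complexity of admissibility without parameters for $\mathsf{S4BW}_3$, $\mathsf{GLBW}_3$, $\mathsf{GrzBW}_3$ or $\mathsf{BW}_3$, nor the exact elementary bounds at width two.
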